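# Improving on Independent Normal Sample Means under Several Quadratic Losses When the Covariance Matrices Are Unknown

Claude

*Autonomous unpublished manuscript*

The mean vectors of $k$ independent normal populations with unknown covariance matrices are to be estimated by a single rule that improves on the sample means under several quadratic losses. Suppose that the block diagonal weight matrix of the loss is known only to lie in a compact set of positive definite matrices with nonempty interior. It is shown that an improvement exists if and only if $k\ge3$, whatever the dimensions $p_i$ and the degrees of freedom $n_i\ge p_i$. If $n_i\ge p_i+64$, the rule can be chosen to improve under the invariant loss as well. Under this sample size condition, the invariant loss and one exactly known quadratic loss can be handled together for every $k$, provided that the total dimension is at least three. The covariance matrices are unrestricted throughout.

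*AMS subject classifications:* primary 62C15, 62C20; secondary 62H12.

*Key words and phrases:* admissibility, incompletely specified loss, minimax estimator, Stein effect, Wishart distribution.

## 1. INTRODUCTION

Let $X_i\sim N_{p_i}(\mu_i,\Sigma_i)$ and $S_i\sim W_{p_i}(n_i,\Sigma_i)$, $i=1,\dots,k$, be mutually independent, with integers $n_i\ge p_i$. The vectors $\mu_i$ and the positive definite matrices $\Sigma_i$ are unknown. Write $X$ and $\mu$ for the stacked vectors of length $p=\sum p_i$, and $S$ and $\Sigma$ for the block diagonal matrices. We judge an estimator $\hat\mu$ by the losses

$$L_1(\mu,\hat\mu)=\sum_{i=1}^k(\hat\mu_i-\mu_i)'\Sigma_i^{-1}(\hat\mu_i-\mu_i)\tag{1.1}$$

and

$$L_Q(\mu,\hat\mu)=\sum_{i=1}^k(\hat\mu_i-\mu_i)'Q_i(\hat\mu_i-\mu_i)\big/\operatorname{tr}(\Sigma Q),\tag{1.2}$$

where $Q=\operatorname{diag}(Q_1,\dots,Q_k)$ is positive definite. Open sets of weight matrices are understood within the space of symmetric block diagonal matrices. Under each loss, $X$ is minimax with constant risk. We say that $\hat\mu$ *strictly dominates* $X$ if its risk is smaller at every $(\mu,\Sigma)$.

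For one loss at a time, the inadmissibility theorem of Stein [13] has well known extensions to this model. With $Q$ known, Berger and Bock [2] treated univariate populations with sufficiently large samples, while Berger *et al.* [3] and Gleser [8] treated $k=1$. Their estimators are built from $Q$. Krishnamoorthy and Sarkar [10] found estimators, free of $Q$, that dominate $X$ under (1.1). These also dominate under (1.2) wherever $\operatorname{tr}(\Sigma Q)$ is at least three times the largest eigenvalue of $\Sigma Q$. Bock [5] had shown that spherically symmetric estimators need a restriction of this type.

Two questions arise from [10]. Can one estimator dominate $X$ under both losses for all $\Sigma$? How much must be known about $Q$? In their Remark 2.5, Krishnamoorthy and Sarkar showed that no improvement serves every $Q$ when $k=1$, and suggested that one might exist when $k\ge3$.

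Other work on families of quadratic losses has mainly assumed a known covariance structure. Brown [7] introduced the problem of incompletely specified weights, and Shinozaki [12] studied classes of quadratic losses. The known-variance, univariate counterparts of our results belong to that line of work, and we claim no novelty for them. The matrix loss results of Abu-Shanab *et al.* [1] and Matsuda and Strawderman [11] correspond to a weight matrix common to all populations.

In Section 2 we show that, when both $\Sigma$ and $Q$ are uncertain, the Stein effect is governed by the number of populations and not by the dimension. The results are as follows.

1. If $k\ge3$, one estimator strictly dominates $X$ for all $Q$ in any prescribed compact set, for all $n_i\ge p_i$. If $n_i\ge p_i+64$, it can be chosen to dominate under (1.1) too (Theorem 2.1).
2. If $k\le2$, no estimator other than $X$ is as good as $X$ for all $Q$ in a nonempty open set. This holds however small the set is, and however large the $p_i$ and $n_i$ are (Theorem 2.2).
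3. If each $Q_i$ lies between $w_iI$ and $Kw_iI$, where $K>1$ and $w$ ranges over an arbitrary set, there is an exact criterion for an improvement to exist (Theorem 2.3).
4. If $Q$ is known, $p\ge3$ and $n_i\ge p_i+64$, one estimator strictly dominates $X$ under both (1.1) and (1.2), for every $k$ (Theorem 2.4).

The suggestion in [10] is therefore false for completely unrestricted $Q$. Its threshold $k\ge3$ is exactly right once the condition number of $Q$ is bounded by any prescribed $K>1$.

The threshold has a simple explanation. When $\Sigma_i$ has one very large eigenvalue in an unknown direction, a slight change of $Q_i$ can cancel the gain from all the other directions. Each population then supplies only one effective dimension.

Our concern is the existence of improvements. We do not claim that the estimators below give large reductions in risk.

## 2. MAIN RESULTS

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $D$ for the Jacobian, and $\Omega=\Sigma^{-1}$. The symbol $E_S$ denotes expectation over $S$ with $X$ fixed. The positive constants $c,C$ may change from line to line and never depend on $(\mu,\Sigma)$.

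The divisor in (1.2) does not affect comparisons. For $\hat\mu=X+g(X,S)$ we therefore study

$$\Delta_Q=E\{2g'Q(X-\mu)+g'Qg\},\tag{2.1}$$

which is linear in $Q$. The loss (1.1) corresponds to $Q=\Omega$. We use Stein's identity [14], $E\,h(X)(X-\mu)'=E\,Dh(X)\,\Sigma$, valid for weakly differentiable $h$ with $E\|Dh(X)\|<\infty$.

Three lemmas prepare for Theorem 2.1.

**LEMMA 2.1.** *Every homogeneous polynomial $f(\Sigma)$ has an unbiased estimator $\hat f(S)$ that is a homogeneous polynomial of the same degree. If $f(\Sigma)=\Sigma M(\Sigma)$ for a matrix polynomial $M$, then $\hat f(S)=S\hat M(S)$ for a matrix polynomial $\hat M$.*

*Proof.* Write each $S_i$ as a sum of outer products of normal vectors. Expectation maps the finite dimensional space of homogeneous polynomials of a given degree linearly into itself. The map is injective by completeness of the Wishart family, so it is onto. By Stein's identity, $E\{S\hat M(S)\}$ is $\Sigma$ times a matrix polynomial. The same argument therefore applies to that subspace. ∎

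**LEMMA 2.2.** *Let $S\sim W_p(n,\Sigma)$ with $n\ge p$, let $m\ge1$ be an integer, and put $\psi(\Sigma)=(\operatorname{tr}\Sigma)^m\det(I+\Sigma)^{-n/2-2m-2}$. There are a matrix function $T(S)=S\tilde T(S)$ and a real function $U(S)$ such that, for all $\Sigma$,*

$$E\,T(S)=\psi(\Sigma)\Sigma,\qquad E\,U(S)=\psi(\Sigma)\operatorname{tr}(\Sigma^2),$$

$$(\operatorname{tr}S)\|\tilde T(S)\|+|U(S)|\le C(\operatorname{tr}S)^{m+1}e^{-\operatorname{tr}S/4}.\tag{2.2}$$

*Proof.* Let $\Sigma_*=\Sigma(I+\Sigma)^{-1}$ and $\delta=\det(I+\Sigma)^{-1}$. The form of the Wishart density gives

$$E\{\hat f(S)e^{-\operatorname{tr}S/2}\}=\delta^{n/2}f(\Sigma_*)$$

for every polynomial $f$. Both $\delta=\det(I-\Sigma_*)$ and $\delta\Sigma=\Sigma_*\operatorname{adj}(I-\Sigma_*)$ are polynomials in $\Sigma_*$. Apply Lemma 2.1 to

$$\delta^{m+1}\{\operatorname{tr}(\delta\Sigma)\}^m\,\delta\Sigma\qquad\text{and}\qquad\delta^m\{\operatorname{tr}(\delta\Sigma)\}^m\operatorname{tr}\{(\delta\Sigma)^2\}.$$

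Neither has a term of degree below $m+1$ in $\Sigma_*$, which gives (2.2). ∎

**LEMMA 2.3.** *Let $k\ge3$ and $K\ge1$. There is a weakly differentiable field $h^K=(h_1^K,\dots,h_k^K)$, homogeneous of degree $-1$, for which the matrices $H_i^K=D_{x_i}h_i^K$ are symmetric and*

$$|h^K(x)|\le CK^9|x|^{-1},\qquad H_i^K(x)\ge-CK^9|x|^{-2}I.\tag{2.3}$$

*Moreover, suppose that $B_i\ge0$ and $\operatorname{tr}B_i\le1$ for all $i$, with $\operatorname{tr}B_i\ge1/K$ for at least three $i$. Then*

$$\sum_i\operatorname{tr}\{B_iH_i^K(x)\}\ge cK^{-1}|x|^{-2}.\tag{2.4}$$

*These inequalities hold almost everywhere, with constants depending only on $k$.*

*Proof.* Put $z_i=|x_i|$, $Z=\sum z_i$, $\varepsilon=(20K)^{-15}/11$, and

$$\Phi=\sum_{i<j<l}z_iz_jz_l+\varepsilon Z^3,\qquad w_i=z_i^{-1/5}\Phi^{-3/5},\qquad h_i^K=w_ix_i.$$

Then $H_i^K=w_i(I-\theta_ix_ix_i'/z_i^2)$, where

$$0\le\theta_i=\frac15+\frac35\,\frac{z_i}{\Phi}\frac{\partial\Phi}{\partial z_i}\le\frac45+\frac65\,\frac{\varepsilon Z^3}{\Phi}\le2.$$

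If $z_i\le Z/3$, then $z_i\,\partial\Phi/\partial z_i\le\Phi$, so $H_i^K\ge w_iI/5$. At most two indices have $z_i>Z/3$, and these satisfy $H_i^K\ge-3^{1/5}w_0I$, where $w_0=Z^{-1/5}\Phi^{-3/5}$. Since $\varepsilon Z^3\le\Phi\le Z^3$, we obtain (2.3) and $w_0\ge Z^{-2}$. The derivatives of $h_i^K$ are $O(z_i^{-1/5}Z^{-9/5})$, which is locally integrable because $p\ge3$.

If $\Phi\ge12\varepsilon Z^3$, then $H_i^K\ge w_0I/10$ for all $i$, and (2.4) follows. Otherwise the third largest $z_i$ is at most $(11\varepsilon)^{1/3}Z=(20K)^{-5}Z$. Some index with $\operatorname{tr}B_i\ge1/K$ then has $w_i\ge20Kw_0$ and contributes at least $4w_0$. The negative contributions have total size at most $2\cdot3^{1/5}w_0<3w_0$. ∎

Let $\mathcal Q_K$ be the set of $Q$ for which $Q_i\ge K^{-1}\|Q\|I$ for at least three $i$. When $k\ge3$, it contains every $Q$ with condition number at most $K$.

**THEOREM 2.1.** *Let $k\ge3$ and $K\ge1$.*

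(a) *For all $n_i\ge p_i$, there is one estimator that strictly dominates $X$ under (1.2) for every $Q\in\mathcal Q_K$.*

(b) *If $n_i\ge p_i+64$ for all $i$, the estimator can be chosen so that it also strictly dominates $X$ under (1.1).*

*Proof.* Put $\tau_j=\operatorname{tr}\Sigma_j$, $s_j=\operatorname{tr}S_j$, and $\rho=\min_j\tau_j/|X_j|$. As $p\ge3$, we have $0<E\rho^2<\infty$. For $\lambda\in(0,\infty)^k$, let $\lambda X$ have blocks $\lambda_jX_j$, and write

$$\frac{d\lambda}{\lambda}=\prod_j\frac{d\lambda_j}{\lambda_j},\qquad\kappa(\lambda)=\frac{\max_j\lambda_j}{\min_j\lambda_j}.$$

Take $T_i,U_i,\psi_i$ from Lemma 2.2 for the $i$th population, with $m=200$. The estimator is $X+g$, where

$$g_i=-\gamma\int K(\lambda)^{-19}\,T_i(\lambda_iS_i)\,h_i^{K(\lambda)}(\lambda X)\prod_{j\ne i}U_j(\lambda_jS_j)\,\frac{d\lambda}{\lambda}.\tag{2.5}$$

Here $\gamma>0$ is small. We take $K(\lambda)=K$ in (a), and $K(\lambda)=K_0\kappa(\lambda)^{3/2}$ with $K_0$ large in (b).

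By (2.2), (2.3) and $|\lambda X|\ge\lambda_j|X_j|$, the integral converges absolutely and

$$|g|\le C\gamma\min_js_j/|X_j|,\qquad E_S|g|^2\le C\gamma^2\rho^2.\tag{2.6}$$

We may thus take expectations inside the integral. Since $\lambda_jS_j\sim W_{p_j}(n_j,\lambda_j\Sigma_j)$, Lemma 2.2 and Stein's identity give

$$E\,g'Q(X-\mu)=-\gamma\int K(\lambda)^{-19}v(\lambda)\,E\sum_i\operatorname{tr}\{B_iH_i^{K(\lambda)}(\lambda X)\}\,\frac{d\lambda}{\lambda},\tag{2.7}$$

where

$$B_i=\frac{\Sigma_iQ_i\Sigma_i}{\operatorname{tr}(\Sigma_i^2)},\qquad v(\lambda)=\prod_j\psi_j(\lambda_j\Sigma_j)\operatorname{tr}(\lambda_j^2\Sigma_j^2).$$

Let $b=b(\lambda)=\max_j\max\{\lambda_j\tau_j,(\lambda_j\tau_j)^{-1}\}$. Using $\det(I+\lambda_j\Sigma_j)\ge1+\lambda_j\tau_j$ for the first inequality, we have

$$v\le b^{-200},\qquad v\ge c\ \text{ if }b\le2,\qquad\frac{\rho^2}{kb^2}\le|\lambda X|^{-2}\le b^2\rho^2.\tag{2.8}$$

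(a) Normalize $Q\in\mathcal Q_K$ by $\|Q\|=1$. Then (2.4) applies for every $\lambda$. Keeping only the region $b\le2$ in (2.7) and using (2.6), we get

$$\Delta_Q\le(-c\gamma+C\gamma^2)E\rho^2.$$

This is negative for a small $\gamma$ that does not depend on $Q$, $\mu$ or $\Sigma$.

(b) Let $Q$ be either as in (a) or equal to $p^{-1}(\min_j\tau_j)\Omega$, and put $\kappa=\kappa(\tau)$. In the second case $1/(p\kappa)\le\operatorname{tr}B_i\le1$ for all $i$. In both cases, therefore, (2.4) applies whenever $K(\lambda)\ge pK\kappa$. Since $b^{-2}\kappa\le\kappa(\lambda)\le b^2\kappa$, this holds whenever

$$b\le b_0=\{K_0\kappa^{1/2}/(pK)\}^{1/3}.$$

Take $K_0\ge8pK$, so that $b_0\ge2$. The region $b\le b_0$ contributes at least $cK_0^{-20}\kappa^{-30}E\rho^2$ to the integral in (2.7). By (2.3) and (2.8), the remaining region contributes at least

$$-C\,E\rho^2\int_{b>b_0}b^{-198}\,\frac{d\lambda}{\lambda}\ \ge\ -Cb_0^{-197}E\rho^2\ \ge\ -C(K_0\kappa^{1/2})^{-65}E\rho^2.$$

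These constants do not depend on $K_0$. Fixing $K_0$ large enough, we obtain

$$E\,g'Q(X-\mu)\le-c\gamma\kappa^{-30}E\rho^2.\tag{2.9}$$

It remains to sharpen (2.6). Put $\xi_j=s_j/\tau_j$ and $W_j=\Sigma_j^{-1/2}S_j\Sigma_j^{-1/2}$. In (2.5) use

$$K(\lambda)^{-10}\le\kappa(s)^{-15}\kappa(\lambda_1s_1,\dots,\lambda_ks_k)^{15}.$$

The factors $(\lambda_js_j)^{201}e^{-\lambda_js_j/4}$ from (2.2) keep the integral finite. Since $\kappa(s)\ge\kappa/\kappa(\xi)$, we find

$$|g_i|\le C\gamma\kappa^{-15}\kappa(\xi)^{15}(\max_j\xi_j)\,\rho.$$

Because $T_i(S)=S\tilde T_i(S)$ and $\|\Sigma_i^{-1/2}S_i\|\le(\|W_i\|s_i)^{1/2}$, the same bound multiplied by $(\|W_i\|/s_i)^{1/2}$ holds for $|\Sigma_i^{-1/2}g_i|$. For either kind of $Q$, then,

$$g'Qg\le C\gamma^2\kappa^{-30}\rho^2\;\kappa(\xi)^{30}(\max_j\xi_j)^2\Big(1+\sum_i\|W_i\|/\xi_i\Big).$$

Each $\xi_j$ is a convex combination of $\chi^2_{n_j}$ variables, and $n_j\ge65$. By Jensen's inequality, $E\xi_j^{-32}$ and all positive moments of $\xi_j$ are bounded uniformly in $\Sigma$. Hölder's inequality gives $E_S\,g'Qg\le C\gamma^2\kappa^{-30}\rho^2$. With (2.9), this proves (b) for small $\gamma$. ∎

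*Remark 2.1.* The inequalities hold separately at each $(\mu,\Sigma,Q)$. Thus $Q$ may be any function of the parameters with values in $\mathcal Q_K$. In the univariate problem of [2], part (a) needs only two observations per population.

We now show that two populations are not enough. The argument uses Blyth's method [4], with the Cauchy–Schwarz reduction to an energy integral due to Brown [6]. The additional step is to let the weight matrix vary with the parameter, so that most of the error oscillates in $\Sigma$ too rapidly for the data to detect it. Two lemmas supply the prior and the weights.

In the first, points of $\mathbb R^{d+1}$ are written $(r,w)$, the standard basis is $e_0,\dots,e_d$, and $\partial_l=\partial/\partial w_l$.

**LEMMA 2.4.** *Fix $d\ge1$ and a symmetric matrix $A^0$ of order $d+1$. For large $\sigma$, put $R=\exp(\log^3\sigma)$. There are a positive function $\pi$ and a Lipschitz symmetric matrix function $A$ on $[-R,R]\times\mathbb R^d$ with the following properties, where the constants do not depend on $\sigma$.*

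(a) *$\|A-\pi A^0\|\le C\sigma^{-1/4}\pi$ and $\int\pi\,dw=\log R$. Also $\pi\ge c$ when $|r|\le1$ and $|w|\le2$.*

(b) *$A$ and its first derivatives are bounded by $R^C(1+|w|)^{-d-1}$.*

(c) *For almost every $r$,*

$$F(r,w):=\sigma^2\partial_rAe_0+\sum_{l=1}^d\partial_lAe_l=\int e^{i\xi'w}f(r,\xi)\,d\xi,$$

*where $\int|f|\,d\xi\le R^C$ and $f(r,\xi)=0$ for $|r\xi|<\sigma^{3/2}/2$.*

*Proof.* Let $P_b(w)=c_db(b^2+|w|^2)^{-(d+1)/2}$ be the Cauchy density, whose Fourier transform is $e^{-b|\xi|}$. Put $u=\int_1^RP_b\,db/b$. For $1\le\ell\le R/2$ we have $P_{b+\ell}\le2P_{\max(b,\ell)}$. We also have $P_\ell\le Cu$, as is seen from the range $\ell\le b\le2\ell$. Hence

$$P_\ell*u\le C(\log R)\,u.\tag{2.10}$$

Fix a smooth, radial, compactly supported function $\eta$ equal to one on the unit ball. Let $\nu=\sigma^{-1/4}$, and let $k_\ell$ have Fourier transform $(e^{\nu\ell|\xi|}-1)\eta(\ell\xi)$.

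For $\ell=1$, splitting the exponential into $\cosh$ and $\sinh$ expresses this transform as $\nu(\phi_1+|\xi|\phi_2)$, with $\phi_1,\phi_2$ in a bounded subset of $C_c^\infty$. Its inverse transform is $O(\nu(1+|w|)^{-d-1})$, by integration by parts on dyadic shells. Scaling gives $|k_\ell|\le C\nu P_\ell$. By (2.10), $u+k_\ell*u$ lies between $u/2$ and $3u/2$ for large $\sigma$. Define

$$\pi^{(\ell)}=P_{\nu\ell}*(u+k_\ell*u).$$

This function is positive, and its transform agrees with that of $u$ on $|\xi|\le1/\ell$. In particular its integral is $\log R$. It is at most $CR(1+|w|)^{-d-1}$, and $\pi^{(1)}\ge c$ on $|w|\le2$. Split $P_{\nu\ell}$ into $j$ equal convolution factors and use $|\partial_lP_b|\le CP_b/b$. This shows that every derivative of $\pi^{(\ell)}$ of order $j$ is bounded by $\{Cj/(\nu\ell)\}^j\pi^{(\ell)}$.

For a vector $v$, let $Jv=ve_0'+e_0v'-(e_0'v)e_0e_0'$. This matrix is symmetric and $(Jv)e_0=v$. Put $\mathcal DA=\sum_lJ(\partial_lAe_l)$, and for $|r|\le2\sigma^{3/2}\ell$ define

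$$A^{(\ell)}(r,\cdot)=\sum_{j\ge0}\frac{(-r/\sigma^2)^j}{j!}\,\mathcal D^j(\pi^{(\ell)}A^0).$$

For $j\ge1$ the $j$th term is bounded by $(C\nu)^j\pi^{(\ell)}$, and the series may be differentiated termwise. It satisfies $\sigma^2\partial_rA^{(\ell)}+\mathcal DA^{(\ell)}=0$. Multiplication by $e_0$ shows that the expression $F$ vanishes for $A^{(\ell)}$. The transform of $A^{(\ell)}$ in $w$ is bounded by $C(\log R)\exp\{-(\nu-C\nu^2)\ell|\xi|\}$. The transforms of $A^{(\ell)}$ and $A^{(2\ell)}$ agree on $|\xi|\le1/(2\ell)$.

Set $(\pi,A)=(\pi^{(1)},A^{(1)})$ for $|r|\le\sigma^{3/2}$. For $\ell=1,2,4,\dots$ and $|r|=(1+\theta)\sigma^{3/2}\ell$ with $0\le\theta\le1$, set

$$(\pi,A)=(1-\theta)(\pi^{(\ell)},A^{(\ell)})+\theta(\pi^{(2\ell)},A^{(2\ell)}).$$

The bounds above give (a) and (b). On the first range $F=0$. On the others $F=\pm\sigma^{1/2}\ell^{-1}(A^{(2\ell)}-A^{(\ell)})e_0$, which gives (c). ∎

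**LEMMA 2.5.** *Let $0<\theta<1$ and $N\ge2$. There are nonnegative Lipschitz functions $a_1,a_2$ on $\mathbb R^2$, supported in $\max|r_i|\le\exp(C\log^2N)$, such that $\theta a_1\le a_2\le a_1/\theta$, $a_1\ge1$ on $[-1,1]^2$, and*

$$\sum_{i=1}^2\int\frac{(\partial a_i/\partial r_i)^2}{a_i}\,dr_1\,dr_2\le\frac CN.$$

*Here $0/0=0$, and $C$ depends only on $\theta$.*

*Proof.* Let $\eta(x)=\min\{1,(2-|x|)_+^2\}$, and let $j_0$ be the least integer with $\theta^{j_0}\le N^{-2}$. For $0\le j\le j_0$ put

$$\phi_j=\begin{cases}\eta(r_1/N^{j+1})\,\eta(r_2/N^j),&j\text{ even},\\ \eta(r_1/N^j)\,\eta(r_2/N^{j+1}),&j\text{ odd},\end{cases}$$

and put $\phi_j=\phi_{j_0}$ for $j>j_0$. Let $a_1$ and $a_2$ be the sums of $\theta^j\phi_j$ over even and odd $j$, respectively. They are comparable as stated because $\phi_j\le\phi_{j+1}$.

By the Cauchy–Schwarz inequality, the integral for $a_i$ is at most the sum of the integrals for its terms. These are at most $C\theta^j/N$ for $j\le j_0$ and $C\theta^jN$ for $j>j_0$. ∎

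**THEOREM 2.2.** *Let $k\le2$. Suppose that, for all $Q$ in a nonempty open set, the risk of $\hat\mu$ under (1.2) nowhere exceeds that of $X$. Then $\hat\mu=X$ almost surely. The same holds if $\hat\mu$ also depends on an independent variable with a fixed distribution.*

*Proof.* We may assume $k=2$, by adjoining if necessary a population whose estimate is left unchanged. Any auxiliary variable is included in all expectations. Let $g=\hat\mu-X$, and let $Q^0$ belong to the open set.

Put $d_i=p_i-1$, write $\mu_i=(r_i,y_i)$ with $y_i\in\mathbb R^{d_i}$, and restrict attention to

$$\Sigma_i=M_i\operatorname{diag}(\sigma^2,I)M_i',\qquad M_i=\begin{pmatrix}1&0\\t_i&I\end{pmatrix},\qquad|t_i|\le1.$$

Domination at $Q^0$ implies $E|g|^2\le C\sigma^2$. Thus $G(\mu,t)=Eg$ is bounded, with bounded derivatives in $\mu$, and $E\,g(X-\mu)'=DG\,\Sigma$.

We first bound the derivatives of $G$ in $t_i$. Represent $X_i-\mu_i$ and $S_i$ by $n_i+1$ independent vectors $M_i(\sigma\alpha_j,\beta_j')'$, where $(\alpha_j,\beta_j')'$ is standard normal. The likelihood ratio of $t_i+\zeta$ to $t_i$ is

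$$\exp\sum_j\{\sigma\alpha_j\zeta'\beta_j-\sigma^2\alpha_j^2\zeta'\zeta/2\}.$$

For complex $\zeta$ with $|\zeta|\le1/(8\sigma)$, its modulus is at most $\exp\{\sum_j(\alpha_j^2+|\beta_j|^2)/8\}$, which is square integrable. Hence $M_i^{-1}G_i$ extends holomorphically to this ball and is bounded there by $C\sigma$, uniformly in $\mu$.

Let $\chi_i$ be the density proportional to $\exp\{-1/(\epsilon^2-|t_i|^2)\}$ on $|t_i|<\epsilon$, for a small fixed $\epsilon$. Its derivatives of order $j$ are bounded by $C(Cj^2)^j$. Cauchy's estimate and Leibniz's rule show that, in any coordinate of $t_i$,

$$|\partial^j(\chi_iM_i^{-1}G_i)|\le C\sigma(C\sigma j^2)^j.\tag{2.11}$$

Take $\pi_i,A_i,F_i$ from Lemma 2.4 with $A^0=Q_i^0$, evaluated at $(r_i,y_i-r_it_i)$. If $d_i=0$, take instead $\pi_i=\chi_i=M_i=1$, $A_i=Q_i^0$ and $F_i=0$. Take $a_1,a_2$ from Lemma 2.5 with $N=\sigma^{n_1+n_2+7}$. For large $\sigma$ they are supported in $(-R,R)^2$. Define

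$$Q_1(\mu,t)=a_1\pi_2(M_1')^{-1}A_1M_1^{-1},\qquad Q_2(\mu,t)=a_2\pi_1(M_2')^{-1}A_2M_2^{-1}.$$

Choose $\epsilon$ and $1-\theta$ small, and then $\sigma$ large. Wherever $a_1>0$, the matrix $Q(\mu,t)/(a_1\pi_1\pi_2)$ then belongs to the given open set and exceeds $Q^0/2$. Elsewhere $Q(\mu,t)=0$. By (2.1),

$$c\,a_1\pi_1\pi_2E|g|^2\le-2\operatorname{tr}\{Q(\mu,t)\,DG\,\Sigma\}.$$

Integrate against $\chi_1\chi_2\,d\mu\,dt$, and integrate by parts in $\mu$, as Lemma 2.4(b) permits. The row divergence in $\mu_i$ of $(M_i')^{-1}A_iM_i^{-1}\Sigma_i$ is $(M_i')^{-1}F_i$. Hence the finite quantity

$$\mathcal I=\int a_1\pi_1\pi_2\chi_1\chi_2\,E|g|^2\,d\mu\,dt$$

satisfies

$$c\,\mathcal I\le C\sigma^2\sum_{i=1}^2\int|G|\,\Big|\frac{\partial a_i}{\partial r_i}\Big|\,\pi_1\pi_2\chi_1\chi_2\,d\mu\,dt+|\mathcal E_1|+|\mathcal E_2|.\tag{2.12}$$

Here

$$\mathcal E_1=\int a_1\pi_2\chi_2\Big[\int\chi_1(M_1^{-1}G_1)'F_1(r_1,y_1-r_1t_1)\,dt_1\Big]d\mu\,dt_2,$$

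and $\mathcal E_2$ is defined symmetrically.

By Lemma 2.4(c), $F_1$ as a function of $t_1$ contains only frequencies of size at least $\sigma^{3/2}/2$. For each frequency, integrate by parts $j=\lceil\sigma^{1/8}\rceil$ times along its largest coordinate. By (2.11), the bracket is bounded by

$$R^C(Cj^2\sigma^{-1/2})^j\le R^C\exp(-\sigma^{1/8}).$$

By Lemma 2.4(b), it is also bounded by $R^C(1+|y_1|)^{-d_1-1}$. The geometric mean of these bounds, with weight $1/(2d_1+2)$ on the first, is integrable in $y_1$. Consequently $|\mathcal E_i|\le R^C\exp(-c\sigma^{1/8})$. Since $\log R=\log^3\sigma$, this tends to zero faster than any power of $\sigma$.

By the Cauchy–Schwarz inequality and Lemma 2.5, the first term on the right of (2.12) is at most $C\sigma^2(\log R)(\mathcal I/N)^{1/2}$. It follows that

$$\mathcal I\le C\sigma^{-(n_1+n_2+3)}\log^6\sigma.\tag{2.13}$$

On the other hand, $\det\Sigma_i=\sigma^2$ and $\|\Sigma_i^{-1}\|\le C$. For $|\mu|\le1$, the joint density of $X$ and the normal vectors generating $S$ is therefore at least $c\sigma^{-(n_1+n_2+2)}$ on any fixed bounded set. If $g$ is not almost surely zero, this gives $\mathcal I\ge c\sigma^{-(n_1+n_2+2)}$. That contradicts (2.13) as $\sigma\to\infty$. ∎

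*Remark 2.2.* The matrices $Q$ for which a given estimator is as good as $X$ form a convex cone. For $k\le2$ and $\hat\mu\ne X$, this cone must lie in a hyperplane. In particular, the estimators of [3, 8] lose minimaxity under arbitrarily small changes of $Q$.

The two theorems combine into a criterion that also covers unbounded families of weights.

**THEOREM 2.3.** *Let $K>1$, and let $\mathcal W$ be any nonempty subset of $(0,\infty)^k$. Let $\mathcal Q$ consist of all $Q$ such that, for some $w\in\mathcal W$, $w_iI\le Q_i\le Kw_iI$ for every $i$. The following are equivalent.*

(a) *Some estimator, not almost surely equal to $X$, is as good as $X$ under (1.2) for every $Q\in\mathcal Q$.*

(b) *Some estimator strictly dominates $X$ under (1.2) for every $Q\in\mathcal Q$.*

(c) *There are a set $J$ of at least three populations and a number $\delta>0$ such that, for every $w\in\mathcal W$, the third largest of $(w_i)_{i\in J}$ is at least $\delta$ times the largest.*

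*Proof.* If (c) holds, apply Theorem 2.1(a) with constant $K/\delta$ to the populations in $J$, and leave the other estimates unchanged. This gives (b), which implies (a).

Assume (a), and let $J$ be the set of $i$ for which $g_i=\hat\mu_i-X_i$ is not almost surely zero. If (c) fails, some sequence in $\mathcal W$, restricted to $J$ and divided by its largest entry, converges to a vector $w^*$ with only one or two nonzero entries. The expression (2.1) is finite, is linear in $Q$, and involves only the blocks in $J$. In the limit, its part belonging to those one or two populations is nonpositive whenever $w_i^*I\le Q_i\le Kw_i^*I$.

Fix the parameters of the other populations and regard their data as auxiliary. Theorem 2.2 gives $g_i=0$ wherever $w_i^*>0$, contrary to the definition of $J$. ∎

*Remark 2.3.* The choice $\mathcal W=(0,\infty)^k$ shows that no improvement serves all $Q$, for any $k$. The choice $\mathcal W=\{(1,\dots,1)\}$ shows that an improvement serves all $Q$ with condition number at most $K$ exactly when $k\ge3$.

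Finally, let $Q$ be known. We show that the eigenvalue condition of [10] can then be avoided even when $k\le2$. One more lemma is required.

**LEMMA 2.6.** *Let $p\ge3$, let $q_1\ge\dots\ge q_p$ be the eigenvalues of $\Sigma$, and put $s=x'\Omega x$. There is a vector polynomial $P$, homogeneous of degrees $3,4,5$ in $x,\Sigma,\Omega$, respectively, such that $h=(sx+P)/s^2$ satisfies*

$$\operatorname{tr}Dh\ge\frac{p-2}{s},\qquad\operatorname{tr}(Dh\,\Sigma)\ge\frac{q_p}{2s}.\tag{2.14}$$

*Proof.* Use coordinates $x_a$ in an orthonormal eigenbasis $e_a$ of $\Sigma$. Put $u_a=x_a^2/(q_as)$, so that $\sum u_a=1$. For distinct indices $a,b,c$,

$$\frac{\partial}{\partial x_b}\frac{x_b}{s}=\frac{1-2u_b}{s},\qquad\frac{\partial}{\partial x_a}\frac{x_a(1-2u_c)}{s}=\frac{1-2u_a-2u_c+8u_au_c}{s}.$$

When $q_a\ne q_c$, the field

$$h^{abc}=\frac1s\Big[x_be_b+\frac{q_cx_a(1-2u_c)e_a-q_ax_c(1-2u_a)e_c}{q_c-q_a}\Big]$$

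therefore satisfies

$$s\operatorname{tr}Dh^{abc}=2(1-u_a-u_b-u_c)+8u_au_c\ge0,\qquad s\operatorname{tr}(Dh^{abc}\Sigma)=q_b(1-2u_b).$$

Let $w_{abc}=(q_a-q_b)^2(q_a-q_c)^2$, and define

$$h=\frac xs+(\operatorname{tr}\Omega)^3\sum_{a,b,c\ \mathrm{distinct}}w_{abc}\,q_b^{-1}h^{abc},$$

where terms with $q_a=q_c$ are zero. The first inequality in (2.14) is immediate. Since $w_{abc}$ is symmetric in $b,c$ and $1-u_b-u_c\ge u_a$,

$$s\operatorname{tr}(Dh\,\Sigma)\ge\sum_au_a\Big[\operatorname{tr}\Sigma-2q_a+q_p^{-3}\sum_{b\ne c}w_{abc}\Big].$$

For $a\ge2$ the bracket is at least $q_p$. For $a=1$ it is at least $q_p(1-y+2y^4)\ge q_p/2$, where $y=(q_1-q_2)/q_p$.

To check the polynomial form, multiply the sum defining $h$ by $s^2$ and cancel $q_c-q_a$. The summand then vanishes for $a=b$ and for $a=c$. The sum is thus the sum over all triples minus the sum over those with $b=c$. On expansion, both factor into products of terms $\operatorname{tr}(\Sigma^j\Omega^l)$, $x'\Sigma^j\Omega^lx$ and $\Sigma^j\Omega^lx$, with total degrees $3,4,2$ in $x,\Sigma,\Omega$. The factor $(\operatorname{tr}\Omega)^3$ raises the last degree to five. ∎

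**THEOREM 2.4.** *Let $k\ge1$, $p\ge3$, and $n_i\ge p_i+64$ for all $i$. For each given $Q$, there is one estimator that strictly dominates $X$ under both (1.1) and (1.2).*

*Proof.* The transformation $X_i\mapsto Q_i^{1/2}X_i$ preserves (1.1), so we may take $Q=I$. Put $m_i=(n_i-p_i-1)/2-11>20$. Let $V$ be block diagonal, with independent blocks $V_i\sim W_{p_i}(n_i-22,\Sigma_i)$.

For indices $a,b$ in block $i$, the Wishart integration by parts formula of Stein and Haff [9] reads

$$\Omega_{ab}\,E\phi(V)=2E\{\partial_{ab}\phi(V)+m_i(V^{-1})_{ab}\phi(V)\},$$

where $\partial_{ab}$ is the derivative in the direction $(e_ae_b'+e_be_a')/2$ for the standard basis. The boundary terms vanish when $\phi$ is a polynomial in $V$ and $V^{-1}$ of degree at most four in $V^{-1}$. Starting from Lemma 2.1 and applying this formula at most five times, we obtain $\phi(x,V)$ with

$$E\phi(x,V)=sx+P,\qquad|\phi(x,V)|\le C|x|^3\|V\|^4\|V^{-1}\|^5.$$

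Now put $V_i=S_i-tI-\lambda x_ix_i'$ and define

$$g(x,S)=-\gamma\int_0^\infty\!\!\int_0^\infty\lambda\,t^{11p-1}\,\mathbf 1_{\{V>0\}}\,\phi(x,V)\prod_i\frac{(\det V_i)^{m_i}}{(\det S_i)^{m_i+11}}\,d\lambda\,dt.\tag{2.15}$$

Let $\kappa=q_1/q_p$ and $\omega=\det\Omega/(\operatorname{tr}\Omega)^p$, so that $\omega\le1/\kappa$.

The integrand vanishes unless $t<\lambda_{\min}(S)$ and $\lambda<k/(x'S^{-1}x)$. Also $\|V\|^4\|V^{-1}\|^5\prod(\det V_i)^{m_i}$ is nondecreasing in $V$, because $m_i\ge5$. Hence

$$|g|\le C\gamma\,\frac{|x|^3\|S\|^4\|S^{-1}\|^5}{(x'S^{-1}x)^2}\Big(\frac{\lambda_{\min}(S)^p}{\det S}\Big)^{11}.$$

Write $S=\Sigma^{1/2}W\Sigma^{1/2}$. Using $|x|^2\le q_1s$, $x'S^{-1}x\ge s/\|W\|$ and $\lambda_{\min}(S)\le q_p\|W\|$, we obtain

$$|g|^2\le C\gamma^2\,\frac{\kappa^{11}q_p\,\omega^{22}}{s}\;\|W\|^{22p+12}\|W^{-1}\|^{10}(\det W)^{-22}.$$

The factor involving $W$ is at most a polynomial times $\prod(\det W_i)^{-32}$. It is integrable because $32<(n_i-p_i+1)/2$. Therefore

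$$E_S|g|^2\le C\gamma^2q_p\omega^{11}/s,\qquad E_S\,g'\Omega g\le C\gamma^2\omega^{11}/s.\tag{2.16}$$

To compute the mean, multiply (2.15) by the density of $S$ and change variables from $S$ to $V$. For positive constants $C_0,C_1$, this gives

$$E_S\,g=-\gamma C_0(\det\Omega)^{11}(sx+P)\int_0^\infty\!\!\int_0^\infty\lambda t^{11p-1}e^{-(\lambda s+t\operatorname{tr}\Omega)/2}\,d\lambda\,dt=-\gamma C_1\omega^{11}h.$$

The field $h$ is smooth away from zero and homogeneous of degree $-1$, so Stein's identity applies for $p\ge3$. By (2.1), (2.14) and (2.16), both $\Delta_\Omega$ and $\Delta_I/q_p$ are at most

$$(-C_1\gamma+C\gamma^2)\,\omega^{11}E(X'\Omega X)^{-1}.$$

This is negative for all $(\mu,\Sigma)$ when $\gamma$ is small. ∎

*Remark 2.4.* The condition $p\ge3$ is necessary, since for $p\le2$ the estimator $X$ is admissible even when $\Sigma$ is known [13]. The number 64 comes from crude moment bounds. We have not determined the least sample sizes for which Theorems 2.1(b) and 2.4 hold.
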